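# Sharp step-size conditions for a multi-step algorithm involving a general system of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the multi-step viscosity algorithm of Ceng, Latif and Al-Mazrooei when the two step sizes in its general system of variational inequalities vary with the iteration. Unlike the other step sizes, these two determine the solution set. We find the necessary and sufficient condition under which the algorithm keeps its strong limit for all Hilbert space data and all admissible choices of the other parameters. If $\alpha_n$ is the viscosity parameter, the ratio of the two step sizes must be accurate to $o(\alpha_n)$, but their common scale only to $o(\sqrt{\alpha_n})$, both in an averaged sense. Bounded variation does not even keep the iterates bounded. For power-law $\alpha_n$ and monotone errors, $o$ can be replaced by $O$ at almost every limiting pair for which the problem is solvable, and this bound on the scale is optimal. For finitely many polyhedral constraints in finite dimension, we obtain a second necessary and sufficient condition, which lets the scale converge arbitrarily slowly.

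*Keywords:* Multi-step iterative algorithm, general system of variational inequalities, variable step size, viscosity approximation, strong convergence.

*2020 MSC:* 47H09, 47J20, 47J25, 49J40.

## 1. Introduction

Many iterative methods seek one point that solves several problems. Ceng, Latif and Al-Mazrooei [5] combined four kinds of problems in this way. We recall them first, because one of the four responds to its step sizes differently from the others. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Equilibrium Problems and Variational Inclusions.**

A generalized mixed equilibrium problem asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.$$
Under the usual assumptions, it is a special case of the inclusion $0\in Bx+Rx$ with $R$ maximal monotone. For every $r>0$, the solutions of this inclusion are the fixed points of $J_{R,r}(I-rB)$, where $J_{R,r}=(I+rR)^{-1}$.

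**Common Fixed Point Problem.**

If nonexpansive mappings $T_n:C\to C$ have common fixed points, these are exactly the fixed points of the associated $W$-mapping [14]. Again, the parameters of the mapping do not affect the solution set.

**System of Variational Inequalities.**

Given $F_1,F_2:C\to H$ and $\nu=(\nu_1,\nu_2)$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [6] asks for $p,q\in C$ with
$$\langle\nu_1F_1q+p-q,x-p\rangle\ge0,\qquad\langle\nu_2F_2p+q-p,x-q\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
The first components of its solutions form the fixed point set $\Gamma_\nu$ of
$$G_\nu=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$
This set does depend on the step sizes.

**Problem to be considered.**

Let $\Omega_\nu$ consist of the points of $\Gamma_\nu$ that solve finitely many given equilibrium problems and inclusions and are fixed by every $T_n$. Let $V$ be strongly positive and let $f$ be Lipschitz, as specified in Section 2. When $\Omega_\nu\ne\emptyset$, the algorithm of [5] converges strongly to the unique $x^*=x^*(\nu)\in\Omega_\nu$ satisfying
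$$\langle(\gamma f-V)x^*,x-x^*\rangle\le0\quad\text{for all }x\in\Omega_\nu.\tag{1.2}$$
Its step sizes may be sequences of bounded variation, except for $\nu_1$ and $\nu_2$, which are constant.

**Problem 1.1.** Which sequences $\nu^n=(\nu_{1,n},\nu_{2,n})$ can replace $\nu$ without changing the limit $x^*(\nu)$?

*Remark* 1.2. This also asks how accurately the constants in (1.1) must be known. Results on sequences of mappings with common fixed points do not answer it, since $\Gamma_{\nu^n}$ can be empty for every $n$.

The perturbation theory of anchored iterations allows errors that are summable or are $o(\alpha_n)$, where $\alpha_n$ is the viscosity parameter; see [4, 10, 16], and [7] for recent quantitative work. Applied here, it imposes these conditions on $|\nu^n-\nu|$. Fixed point sets that move with a parameter are studied in [3], and in [2], where the iteration is modified by a relocation map. Sharp thresholds for vanishing resolvent parameters are given in [17].

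We separate the error into two parts by writing
$$\nu_{1,n}=(1+\sigma_n+\rho_n)\nu_1,\qquad\nu_{2,n}=(1+\sigma_n)\nu_2.\tag{1.3}$$
Thus $\sigma_n$ measures the error in scale and $\rho_n$ the error in ratio. Theorem 3.2 shows that the limit is preserved for all data and all admissible remaining parameters exactly when suitable block sums of
$$|\rho_n|+\sigma_n^2$$
tend to zero. Admissible parameters need not have bounded variation. If $\rho_n$ keeps one sign, the condition is necessary even with a constant relaxation parameter.

For example, take $\alpha_n=1/(n+1)$ and $\nu^n=(1+n^{-b})\nu$ for large $n$. The usual error conditions require $b>1$. The exact requirement is $b>1/2$, and for $0<b<1/2$ the iterates can be unbounded in the plane. Theorems 3.3–3.5 treat cancellation among the ratio errors, typical values of $\nu$, and polyhedral data.

## 2. Preliminaries

A mapping $B:C\to H$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$. In that case,
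$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-r(2\eta-r)\|Bx-By\|^2.\tag{2.1}$$

Fix $\zeta_1,\zeta_2>0$ and put $\Pi=(0,2\zeta_1)\times(0,2\zeta_2)$. By *data* we mean $H$, $C$ and the following objects.

- **(D1)** Maximal monotone operators $R_i$ with domains in $C$, and $\eta_i$-ism mappings $B_i:C\to H$, for $1\le i\le N$.
- **(D2)** Nonexpansive mappings $T_n:C\to C$ and weights $\lambda_n>0$ with $\sup_n\lambda_n<1$.
- **(D3)** $\zeta_j$-ism mappings $F_j:C\to H$, for $j=1,2$.
- **(D4)** A bounded self-adjoint linear operator $V$ with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$, an $l$-Lipschitz mapping $f:H\to H$, and $\gamma\ge0$ with $\mu:=\bar\gamma-\gamma l>0$.

Thus
$$\Omega_\nu=\Gamma_\nu\cap\bigcap_i(B_i+R_i)^{-1}0\cap\bigcap_n\operatorname{Fix}(T_n).$$
The equilibrium problems of [5] are included in (D1). Indeed, for $x\in C\cap\operatorname{dom}\varphi$, put
$$Rx=\{w:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle w,y-x\rangle\text{ for all }y\in C\}.$$
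This operator is monotone, and $J_{R,r}$ is the everywhere defined resolvent of [5, Proposition 2.13]. Hence $R$ is maximal monotone.

We say that the GSVI is *the only constraint* if $B_i=0$, $R_i=N_C$ and $T_n=I$, where $N_C$ is the normal cone.

Define $U_{n,n+1}=I$, $U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I$ and $W_n=U_{n,1}$.

**Lemma 2.1** ([5, Section 2], [14])**.**

(a) *For $0<r<2\eta_i$, the mapping $J_{R_i,r}(I-rB_i)$ is nonexpansive. It depends continuously on $r$, uniformly on bounded sets. The same holds for the two factors of $G_\nu$, $\nu\in\Pi$.*

(b) *If $\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$, then $W_n$ converges uniformly on bounded sets to a nonexpansive mapping with this fixed point set.*

(c) *If $T:C\to C$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.*

**Lemma 2.2.** *Let $R$ and $B$ be as in (D1), with constant $\eta$, and let $0<r<2\eta$. Suppose that $y=J_{R,r}(x-rBx)$ and $w\in Bp+Rq$. With $u=(x-p)-(y-q)$, we have*
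$$\|y-q\|^2\le\|x-p\|^2-\Big(1-\frac r{2\eta}\Big)\|u\|^2+2\langle p-q-rw,y-q\rangle.$$

*Proof.* Monotonicity of $R$ gives
$$\begin{aligned}\langle u+p-q-rw,y-q\rangle&\ge r\langle Bx-Bp,y-q\rangle\\&\ge r\eta\|Bx-Bp\|^2-r\|Bx-Bp\|\|u\|\ge-\frac r{4\eta}\|u\|^2.\end{aligned}$$
Now insert $2\langle u,y-q\rangle=\|x-p\|^2-\|y-q\|^2-\|u\|^2$. □

The next lemma explains why scale and ratio behave differently. A similar cancellation underlies splitting and incremental methods with step sizes tending to zero [11, 12]. Here it occurs around a solution of (1.1) at positive step sizes.

**Lemma 2.3.** *Let $\nu$ and $\nu'=((1+\sigma+\rho)\nu_1,(1+\sigma)\nu_2)$ belong to $\Pi$, and put $\kappa=\min_j(1-\nu_j'/(2\zeta_j))$. Let $(p,q)$ solve (1.1), and put $d=p-q$. Then, for $x\in C$ and $z=G_{\nu'}x$,*
$$\|z-p\|^2\le\|x-p\|^2-\frac\kappa3\|x-z\|^2+2\rho\langle d,z-p\rangle+\frac2\kappa\sigma^2\|d\|^2.\tag{2.2}$$
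*Moreover, $\|d\|\le\nu_2\|F_2p\|$, and $d$, $F_2p$, $F_1q$ are the same for all solutions of (1.1).*

*Proof.* System (1.1) says that $d/\nu_2\in F_2p+N_Cq$ and $-d/\nu_1\in F_1q+N_Cp$. Put
$$y=P_C(x-\nu_2'F_2x),\qquad u=(x-p)-(y-q),\qquad v=(y-q)-(z-p).$$
Two applications of Lemma 2.2 give
$$\begin{aligned}\|y-q\|^2&\le\|x-p\|^2-\kappa\|u\|^2-2\sigma\langle d,y-q\rangle,\\ \|z-p\|^2&\le\|y-q\|^2-\kappa\|v\|^2+2(\sigma+\rho)\langle d,z-p\rangle.\end{aligned}$$
The terms containing $\sigma$ add up to
$$-2\sigma\langle d,v\rangle\le\frac\kappa2\|v\|^2+\frac2\kappa\sigma^2\|d\|^2.$$
Since $\|u\|^2+\frac12\|v\|^2\ge\frac13\|u+v\|^2$ and $u+v=x-z$, we obtain (2.2).

The bound on $d$ follows from $q=P_C(p-\nu_2F_2p)$. Finally, take $\nu'=\nu$ and $x\in\Gamma_\nu$. The two inequalities force $u=v=0$. Hence $x-y=d$, and (2.1) gives $F_2x=F_2p$ and $F_1y=F_1q$. □

An operator in finite dimension is *polyhedral* if its graph is a finite union of closed convex polyhedra [13]. Examples are piecewise affine mappings on polyhedra and normal cones of polyhedra.

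**Lemma 2.4.** *Let $R$ be monotone and polyhedral, and suppose that $w\in Rp'$ for every $p'$ in a convex set $Y$. If $p$ is in the relative interior of $Y$, then $w'-w\perp Y-Y$ for all $(y,w')$ in the graph of $R$ sufficiently close to $(p,w)$.*

*Proof.* Near $(p,w)$, the graph meets only those of its polyhedra that contain $(p,w)$. It therefore contains the segment from $(p,w)$ to $(y,w')$. By monotonicity,
$$\langle w'-w,p+t(y-p)-p'\rangle\ge0\qquad(0<t\le1,\ p'\in Y).$$
Let $t\to0$ and use that $p$ is a relative interior point. □

For $\xi\in\mathbb R^2$, write $\mathcal R(\xi,h)=\xi+[-h,h]\times[-h^2,h^2]$.

**Lemma 2.5.** *Let $Y\subset\mathbb R^2$. All $\xi\in Y$ outside a null set have the following property. For each $\varepsilon\in(0,1]$ and all sufficiently small $h$, every rectangle $\mathcal R(\xi',\varepsilon h)$ with $\xi'\in\mathcal R(\xi,h)$ meets $Y$.*

*Proof.* These rectangles are the balls of the metric $\max\{|s-s'|,|t-t'|^{1/2}\}$, for which Lebesgue measure is doubling. By the Lebesgue density theorem for doubling measures [8, Chapter 1], $\overline Y$ has density one with respect to these balls at almost all of its points. If $\mathcal R(\xi',\varepsilon h)$ misses $Y$, its interior misses $\overline Y$ and occupies the fraction $\varepsilon^3/8$ of $\mathcal R(\xi,2h)$. At a density point, this is impossible for small $h$. □

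## 3. Algorithm and Convergence Results

**Algorithm 3.1.** Put $S_{i,n}=J_{R_i,r_{i,n}}(I-r_{i,n}B_i)$ and $S_n=S_{N,n}\cdots S_{1,n}$. Starting from $x_1\in C$, define
$$x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nV)W_nG_{\nu^n}S_nx_n\big].\tag{3.1}$$
The parameters are always assumed to be *admissible*, which means that

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\{\beta_n\}$ lies in a compact subset of $(0,1)$;

(iii) $\{r_{i,n}\}$ and $\{\nu^n\}$ lie in compact subsets of $(0,2\eta_i)$ and $\Pi$, respectively.

For $\nu^n\equiv\nu$, this is the scheme of [5].

Let $n_1=1$, and let $n_{k+1}$ be the least integer with $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge1$. Put $I_k=\{n_k,\dots,n_{k+1}-1\}$, so that $1\le\sum_{I_k}\alpha_n<2$. With the errors (1.3), define
$$E_k=\sum_{n\in I_k}\big(|\rho_n|+\sigma_n^2\big).$$

**Theorem 3.2.** *Fix $\nu\in\Pi$, $\{\alpha_n\}$ and $\{\nu^n\}$. The following statements are equivalent.*

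(a) *The iterates converge strongly to $x^*(\nu)$ for all data with $\Omega_\nu\ne\emptyset$, all admissible $\{\beta_n\}$, $\{r_{i,n}\}$, and all starting points.*

(b) *Statement (a) holds for those data in which $H=\mathbb R^2$, the GSVI is the only constraint, $F_1,F_2$ are gradients of smooth convex functions, $V=I$ and $f$ is constant.*

(c) *$E_k\to0$.*

*The equivalence also holds with boundedness of the iterates in (a) and (b), and $\sup_kE_k<\infty$ in (c). In both versions, it suffices to test $\beta_n\equiv1/2$ in (b) if $\rho_n$ is eventually nonnegative or eventually nonpositive.*

*Proof.* Write $G_n=G_{\nu^n}$ and introduce the nonexpansive self-mappings of $C$
$$X_n=W_nG_nS_n,\qquad Q_n=\beta_nI+(1-\beta_n)X_n.$$
The letters $c$ and $M$ denote positive constants, independent of $n$ and $k$, which may change from line to line. The proof has six steps. The first three do not use (c) and will be needed again later.

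**Step 1.** We show that, for $p\in\Omega_\nu$, $z\in C$ and $d$ as in Lemma 2.3,
$$\begin{aligned}\|Q_nz-p\|^2\le{}&\|z-p\|^2-c\|Q_nz-z\|^2\\&+2(1-\beta_n)\rho_n\langle d,z-p\rangle+M\|d\|^2(\rho_n^2+\sigma_n^2),\end{aligned}\tag{3.2}$$
where $c$ and $M$ do not depend on $\nu$, $p$ or $z$.

Lemma 2.2 with $q=p$ and $w=0$ gives
$$\|S_{i,n}z-p\|^2\le\|z-p\|^2-c\|S_{i,n}z-z\|^2.\tag{3.3}$$
Apply this to the successive factors of $S_n$, and then apply (2.2). For $y=G_nS_nz$, we get
$$\|y-p\|^2\le\|z-p\|^2-c\|y-z\|^2+2\rho_n\langle d,y-p\rangle+M\|d\|^2\sigma_n^2.$$
Also, $2\rho_n\langle d,y-z\rangle\le c\|y-z\|^2+c^{-1}\|d\|^2\rho_n^2$ and $\|X_nz-p\|\le\|y-p\|$. Now (3.2) follows from
$$\|Q_nz-p\|^2=\beta_n\|z-p\|^2+(1-\beta_n)\|X_nz-p\|^2-\frac{\beta_n}{1-\beta_n}\|Q_nz-z\|^2.$$

Suppose that $z_{n+1}=Q_nz_n$ on $J=\{m,\dots,m'-1\}$, and let $D=\max_{m\le n\le m'}\|z_n-p\|$. Summing (3.2) gives
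$$D^2\le\|z_m-p\|^2+2D\|d\|\sum_J|\rho_n|+M\|d\|^2\sum_J(\rho_n^2+\sigma_n^2).$$
Consequently,
$$D\le\|z_m-p\|+M\|d\|\Big[\sum_J|\rho_n|+\Big(\sum_J\sigma_n^2\Big)^{1/2}\Big].\tag{3.4}$$

**Step 2.** Suppose that $\nu^n\to\nu$ and that, along a subsequence, $w_n\in C$, $w_n\rightharpoonup w$ and $w_n-X_nw_n\to0$. We show that $w\in\Omega_\nu$.

Fix $p\in\Omega_\nu$. The mapping $W_n=(1-\lambda_1)I+\lambda_1T_1U_{n,2}$ satisfies an inequality of the form (3.3). By (2.2), so does $G_n$, up to an error tending to zero uniformly on bounded sets. Since
$$\|w_n-p\|^2-\|X_nw_n-p\|^2\to0,$$
the displacement made by each factor of $X_n$ tends to zero. By nonexpansiveness, $w_n-S_{i,n}w_n$, $w_n-G_nw_n$ and $w_n-W_nw_n$ all tend to zero. Pass to a subsequence on which every $r_{i,n}$ converges. Lemma 2.1 then gives $w\in\Omega_\nu$.

**Step 3.** For $p\in\Omega_\nu$, put
$$D_k(p)=\max_{n\in I_k}\|Q_n\cdots Q_{n_k}p-p\|,\qquad D_k=D_k(x^*).$$
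We show that $\{x_n\}$ is bounded if $\{D_k\}$ is bounded, and that $x_n\to x^*$ if $D_k\to0$ and $\nu^n\to\nu$.

Write (3.1) as $x_{n+1}=P_C\Psi_nx_n$. For large $n$, we have $\|(1-\beta_n)I-\alpha_nV\|\le1-\beta_n-\alpha_n\bar\gamma$, so $\Psi_n$ is $(1-\mu\alpha_n)$-Lipschitz.

For a large $k$, let $z_{n_k}=x^*$ and $z_{n+1}=Q_nz_n$ for $n\in I_k$. Put
$$t_n=\|x_n-z_n\|,\qquad g_n=\gamma f(z_n)-VX_nz_n,\qquad g=(\gamma f-V)x^*.$$
Then $\Psi_nz_n=z_{n+1}+\alpha_ng_n$, $\|z_n-X_nz_n\|\le MD_k$ and $\|g_n-g\|\le MD_k$. The projection inequality gives
$$t_{n+1}^2\le(1-\mu\alpha_n)t_nt_{n+1}+\alpha_n\langle g_n,x_{n+1}-z_{n+1}\rangle.\tag{3.5}$$
If $\{D_k\}$ is bounded, then $t_{n+1}\le(1-\mu\alpha_n)t_n+M\alpha_n$. Hence
$$\|x_{n_{k+1}}-x^*\|\le e^{-\mu}\|x_{n_k}-x^*\|+M,$$
and $\|x_n-x^*\|\le\|x_{n_k}-x^*\|+M$ on $I_k$. This proves boundedness.

Now let $D_k\to0$ and $\nu^n\to\nu$. Since $\|x_{n+1}-Q_nx_n\|\le M\alpha_n$ and $X_n$ is nonexpansive,
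$$t_{n+1}^2\le t_n^2-\beta_n(1-\beta_n)\|(x_n-X_nx_n)-(z_n-X_nz_n)\|^2+M\alpha_n.$$
Summing over $I_k$, we deduce
$$\sum_{I_k}\alpha_n\|x_n-X_nx_n\|^2\le M\max_{I_k}\alpha_n+MD_k^2\to0.\tag{3.6}$$

For every $\varepsilon>0$, there is $M_\varepsilon$ such that, for large $n$,
$$\langle g,x_{n+1}-x^*\rangle\le\varepsilon+M_\varepsilon\|x_n-X_nx_n\|^2.$$
Otherwise, along a subsequence, the left side would exceed $\varepsilon$ while $x_n-X_nx_n\to0$, and hence $x_{n+1}-x_n\to0$. By Step 2, a weak cluster point would violate (1.2).

Together with (3.6), this shows that
$$\sum_{I_k}\alpha_n\max\{\langle g_n,x_{n+1}-z_{n+1}\rangle,0\}\to0.$$
By (3.5),
$$t_{n+1}^2\le(1-\mu\alpha_n)t_n^2+2\alpha_n\langle g_n,x_{n+1}-z_{n+1}\rangle.$$
Therefore $\|x_{n_{k+1}}-x^*\|\le e^{-\mu/2}\|x_{n_k}-x^*\|+o(1)$, and $\|x_n-x^*\|\le\|x_{n_k}-x^*\|+o(1)$ uniformly on $I_k$. Thus $x_n\to x^*$.

**Step 4.** We prove that (c) implies (a). By (3.4), $D_k\le M(E_k+\sqrt{E_k})$. Also, $E_k\to0$ implies $\nu^n\to\nu$. Step 3 gives both versions of (a), and clearly (a) implies (b).

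**Step 5.** We derive the condition on $\rho_n$ from (b). Put $b_n=1-\beta_n-\alpha_n$. Take $C=\mathbb R^2$, $f=0$, a unit vector $e$, and
$$F_1\equiv-e/\nu_1,\qquad F_2\equiv e/\nu_2.$$
Then $G_nx=x+\rho_ne$, $x^*=0$ and
$$x_{n+1}=(1-\alpha_n)x_n+b_n\rho_ne.\tag{3.7}$$
It follows that
$$\Big|\sum_{I_k}b_n\rho_n\Big|\le4\max_{n_k\le n\le n_{k+1}}\|x_n\|.$$
Choose $\beta_n$ so that, for large $n$, first $b_n=\frac12$ and then $b_n=\frac12+\frac14\operatorname{sgn}\rho_n$. Subtracting the two sums shows that $\sum_{I_k}|\rho_n|$ tends to zero, or is bounded in the second version. If $\rho_n$ eventually keeps one sign, the single choice $\beta_n\equiv\frac12$ gives the same conclusion.

**Step 6.** We derive the condition on $\sigma_n$ from (b). Let $C=[1,\infty)\times[0,2\zeta_1]$. Consider a $C^2$ function $\Phi\ge0$ for which
$$\psi(u,v)=v^2+\frac{\Phi(v)}u$$
is convex on $C$. Its gradient and Hessian are bounded there. Put
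$$F_1\equiv(0,-1),\qquad F_2=a\nabla\psi+(0,\Lambda),\qquad\gamma f\equiv(1,0),$$
where $a>0$ satisfies $a\|\nabla^2\psi\|\le1/\zeta_2$. Integrating the Hessian along segments shows that $F_2$ is $\zeta_2$-ism.

For $\nu'$ in a fixed compact subset of $\Pi$ and $\Lambda$ large, the first projection in $G_{\nu'}$ always has second coordinate zero. Hence
$$G_{\nu'}(u,v)=\Big(u+a\nu_2'\frac{\Phi(v)}{u^2},\ \nu_1'\Big).\tag{3.8}$$
If $\Phi(\nu_1)=0$, then $\Gamma_\nu=[1,\infty)\times\{\nu_1\}$ and $x^*=(1,\nu_1)$.

For large $n$, the bracket in (3.1) is a convex combination of points of $C$. Thus $x_n=(u_n,v_n)$ satisfies
$$u_{n+1}-1=(1-\alpha_n)(u_n-1)+ab_n\nu_{2,n}\frac{\Phi(v_n)}{u_n^2},\qquad v_{n+1}=\beta_nv_n+b_n\nu_{1,n}.\tag{3.9}$$
If the iterates are bounded, summation gives
$$\sum_{I_k}\Phi(v_n)\le M\max_{n_k\le n\le n_{k+1}}(u_n-1).\tag{3.10}$$

Take $\Phi(v)=(v-\nu_1)^2$, for which $\psi$ is convex, and $\beta_n\equiv\frac12$. By (3.9),
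$$\nu_1(\sigma_n+\rho_n)=2(v_{n+1}-\nu_1)-(v_n-\nu_1)+2\alpha_n\nu_{1,n}.$$
So (3.10), applied to $I_k$ and $I_{k+1}$, shows that $\sum_{I_k}(\sigma_n+\rho_n)^2$ tends to zero, or is bounded in the second version. Together with Step 5, this proves (c). □

When $\{\beta_n\}$ is prescribed, ratio errors of opposite signs may cancel. Their accumulated error then has the same tolerance as the scale.

**Theorem 3.3.** *Let $\Omega_\nu\neq\emptyset$. Suppose that there are real sequences $\{e_n\}$ and $\{\tau_n\}$ with*
$$(1-\beta_n)\rho_n=e_n+\tau_{n+1}-\tau_n,\qquad\sum_{I_k}\big(|e_n|+\tau_n^2+\sigma_n^2\big)\to0.$$
*Then $x_n\to x^*(\nu)$.*

*Proof.* The assumptions give $\sum_{I_k}\rho_n^2\to0$ and $\nu^n\to\nu$. Let $z_n$ be the orbit in Step 3, and put $s_n=\langle d,z_n-x^*\rangle$. Since $s_{n_k}=0$,
$$\sum_{n=n_k}^{m-1}(\tau_{n+1}-\tau_n)s_n=\tau_ms_m-\sum_{n=n_k}^{m-1}\tau_{n+1}\langle d,z_{n+1}-z_n\rangle.$$
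Sum (3.2) and use
$$2|\tau_{n+1}\langle d,z_{n+1}-z_n\rangle|\le c\|z_{n+1}-z_n\|^2+M\tau_{n+1}^2.$$
We obtain $D_k^2\le o(1)D_k+o(1)$. Hence $D_k\to0$, and Step 3 applies. □

By Theorem 3.2, errors of the critical sizes $\alpha_n$ and $\sqrt{\alpha_n}$ can destroy convergence to $x^*(\nu)$. We next show that, for fixed data and monotone errors, this is exceptional.

Assume that $\alpha_n\asymp n^{-\theta}$ with $0<\theta\le1$, where $\asymp$ denotes comparability up to positive constants. Then $\sum_{I_k}\alpha_n<2$ gives $n_{k+1}\le Mn_k$. Consequently,
$$\alpha_n\asymp h_k^2\quad(n\in I_k),\qquad h_k:=|I_k|^{-1/2}.\tag{3.11}$$

**Theorem 3.4.** *For any data, there is a Lebesgue null set $Z\subset\Pi$ with the following property. Let $\nu\in\Pi\setminus Z$, $\Omega_\nu\ne\emptyset$ and $\alpha_n\asymp n^{-\theta}$ with $0<\theta\le1$. If $\{\rho_n\}$ and $\{\sigma_n\}$ are monotone and*
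$$\rho_n=O(\alpha_n),\qquad\sigma_n=O(\sqrt{\alpha_n}),$$
*then $x_n\to x^*(\nu)$.*

*Proof.* Run the algorithm with $\nu^n\equiv\nu$ and fixed remaining parameters. Each iterate is continuous in $\nu$, and the iterates converge to $x^*(\nu)$ whenever $\Omega_\nu\neq\emptyset$. Hence the range of $x^*(\cdot)$ is separable.

For every integer $m\ge1$, we can therefore cover $\{\nu:\Omega_\nu\neq\emptyset\}$ by countably many of its subsets $Y$ with $\operatorname{diam}x^*(Y)\le m^{-2}$. Apply Lemma 2.5 to all these sets in the coordinates
$$\xi(\nu)=\big(\log\nu_2,\ \log(\nu_1/\nu_2)\big),$$
and let $Z$ be the union of the exceptional sets. It is null because $\xi$ is a diffeomorphism onto its image.

Take $\nu$ as in the statement, fix $m$, and choose a set $Y\ni\nu$ from the $m$th cover. The constants below do not depend on $m$. We have
$$\xi(\nu^n)-\xi(\nu)=\Big(\log(1+\sigma_n),\ \log\Big(1+\frac{\rho_n}{1+\sigma_n}\Big)\Big).$$
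By (3.11), $\xi(\nu^n)\in\mathcal R(\xi(\nu),Mh_k)$ for $n\in I_k$. By monotonicity, $I_k$ splits into at most $2m$ intervals $J$ on which the oscillations of $\sigma_n$ and $\rho_n$ are at most $Mh_k/m$ and $Mh_k^2/m$, respectively.

For large $k$, Lemma 2.5 provides $\nu_J\in Y$ with
$$\xi(\nu_J)\in\mathcal R\big(\xi(\nu^{\min J}),h_k/m\big).$$
The errors (1.3) of $\nu^n$ relative to $\nu_J$ then satisfy
$$|\sigma_n'|\le Mh_k/m,\qquad|\rho_n'|\le Mh_k^2/m\qquad(n\in J).$$

Apply (3.4) successively on these intervals, with reference pair $\nu_J$ and $p=x^*(\nu_J)$. The corresponding vectors $d$ are uniformly bounded by Lemma 2.3. Each change of reference point, including those from and to $x^*(\nu)$, costs at most $m^{-2}$. Since $\sum_J|J|^{1/2}\le\sqrt{2m}/h_k$, we obtain
$$D_k\le\frac{2m+1}{m^2}+\frac Mm\sum_J\big(|J|h_k^2+|J|^{1/2}h_k\big)\le\frac M{\sqrt m}$$
for large $k$. As $m$ is arbitrary, $D_k\to0$, and Step 3 applies. □

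We call the data *polyhedral* if $\dim H<\infty$, $C$ is a polyhedron, all $R_i$, $B_i$, $F_j$, $T_n$ are polyhedral, and only finitely many $T_n$ are distinct. For such data, no rate is needed for the scale.

**Theorem 3.5.** *Fix $\nu\in\Pi$, $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\nu^n\}$. The iterates converge to $x^*(\nu)$ for all polyhedral data with $\Omega_\nu\ne\emptyset$, all admissible $\{r_{i,n}\}$ and all starting points if and only if*
$$\nu^n\to\nu\quad\text{and}\quad\max_{m\in I_k}\Big|\sum_{n=n_k}^m(1-\beta_n)\rho_n\Big|\to0.\tag{3.12}$$

*Proof.* The data of Step 5 are polyhedral. If $x_n\to0$ in (3.7), then $\rho_n\to0$, and summation gives the second condition in (3.12). The data of Step 6 with $a=0$ are also polyhedral. For them, convergence and (3.9) force $\nu_{1,n}\to\nu_1$. This proves necessity.

Assume (3.12). Let $L=\operatorname{span}(\Omega_\nu-\Omega_\nu)$, and let $p$ be a relative interior point of $\Omega_\nu$. We first show that, for small $\varepsilon>0$ and large $n$,
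$$P_L(Q_nz-z)=(1-\beta_n)\rho_nP_Ld\qquad(z\in C,\ \|z-p\|\le2\varepsilon).\tag{3.13}$$

By (2.1), $B_i$ is constant on $\Omega_\nu$, and the negative of this constant belongs to $R_ip'$ for all $p'\in\Omega_\nu$. For $x$ near $p$, the point $y=S_{i,n}x$ is near $p$, and $(x-y)/r_{i,n}-B_ix\in R_iy$ is near $-B_ip$, uniformly in $n$. Lemma 2.4, applied to $B_i$ and $R_i$, gives $x-y\perp L$.

Applied to the finitely many operators $I-T_n$, the same lemma gives $x-T_nx\perp L$ on a common ball about $p$. Every $U_{n,k}$ preserves this ball. Backward induction on $k$ therefore gives $x-W_nx\perp L$ there.

For the GSVI, Lemma 2.3 lets us apply Lemma 2.4 to $F_2$ and $N_C$ on $\Omega_\nu$, and to $F_1$ and $N_C$ on $\Omega_\nu-d$. With $y=P_C(x-\nu_{2,n}F_2x)$, $x$ near $p$ and $n$ large, we find
$$\frac{x-y}{\nu_{2,n}}-\frac d{\nu_2}\perp L,\qquad\frac{y-G_nx}{\nu_{1,n}}+\frac d{\nu_1}\perp L.$$
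Hence $P_L(G_nx-x)=\rho_nP_Ld$, and (3.13) follows.

Next, we claim that for large $n$, all $z\in C$, and all $p'\in\Omega_\nu$ with $\|p'-p\|\le\varepsilon$,
$$z-p'\perp L,\quad\|z-p'\|\le\varepsilon\quad\Longrightarrow\quad\|Q_nz-p'\|\le\varepsilon.\tag{3.14}$$
Along a sequence of counterexamples, (3.2) would give $\|z-p'\|\to\varepsilon$ and $z-X_nz\to0$. By compactness and Step 2, a cluster point of $z-p'$ would be a nonzero element of $L\cap L^\perp$. This proves the claim.

Finally, for $n_k\le n\le n_{k+1}$, put
$$p_n=p+\sum_{n_k\le i<n}(1-\beta_i)\rho_iP_Ld.$$
For large $k$, these points lie in $\Omega_\nu$ and within $\varepsilon$ of $p$. Let $z_{n_k}=p$ and $z_{n+1}=Q_nz_n$. We show inductively that $z_n-p_n\perp L$ and $\|z_n-p_n\|\le\varepsilon$. Indeed, by (3.13), $z_{n+1}-p_{n+1}$ is the projection of $Q_nz_n-p_n$ onto $L^\perp$, and (3.14) bounds its norm.

Thus $D_k(p)\le2\varepsilon$ for large $k$, and so $D_k(p)\to0$. Relative interior points are dense in $\Omega_\nu$, and $D_k\le D_k(p)+2\|p-x^*\|$. Step 3 completes the proof. □

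The following examples show the limits of the last three theorems. In both, $\alpha_n\asymp n^{-\theta}$ with $0<\theta\le1$, $\beta_n\equiv\frac12$, $V=I$, and the GSVI is the only constraint. The positive sequence $\omega_n\to\infty$ is arbitrary.

**Example 3.6.** The bound on the scale in Theorem 3.4 is optimal. We construct planar data and a nonincreasing null sequence $\{\sigma_n\}$, eventually at most $\omega_n\sqrt{\alpha_n}$, such that the choice $\nu^n=(1+\sigma_n)\nu$ fails for a set of pairs $\nu$ of positive measure.

Choose nonzero smooth 1-periodic functions $\phi_j$ with $|\phi_j|,|\phi_j'|,|\phi_j''|\le2^{-j}$, each supported in an interval of length $2^{-j-2}$ per period. For rapidly increasing $k_j$, put
$$A_j=2\Big(\int_0^1\phi_j^2\Big)^{-1/2},\qquad\ell_j=A_jh_{k_j},\qquad\chi_j(v)=\ell_j\phi_j(v/\ell_j),$$
arranging that $\ell_1\le\frac14$ and $\ell_{j+1}\le\ell_j/2$.

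Use the data of Step 6 with $\zeta_1=\zeta_2=2$ and the $C^2$ function $\Phi=\sum_j\chi_j^2$. The Hessian of $\chi_j(v)^2/u$ is a positive semidefinite matrix plus $\operatorname{diag}(0,2\chi_j\chi_j''/u)$. Since $|\chi_j\chi_j''|\le4^{-j}$, the term $v^2$ makes $\psi$ convex. The set $Y=\{v\in[1,2]:\Phi(v)=0\}$ has measure at least $\frac12$.

Define
$$\sigma_n=\ell_j\big(2-(n-n_{k_j})h_{k_j}^2\big)\qquad(n\in I_{k_j}).$$
On the remaining indices, put $\sigma_n=2\ell_j$, where $I_{k_j}$ is the next chosen block. This sequence is nonincreasing. After $I_{k_j}$ and through $I_{k_{j+1}}$, it is at most $MA_{j+1}\sqrt{\alpha_n}$. The required bound follows by choosing $k_j$ so large that $\omega_n\ge MA_{j+1}$ for $n\ge n_{k_j}$.

Let $\nu\in Y\times[1,2]$, and suppose that $x_n\to x^*(\nu)$. By (3.9), $w_n=v_n-\nu_{1,n}$ tends to zero and satisfies $w_{n+1}=\frac12w_n+O(h_{k_j}^2)$ within $I_{k_j}$. Hence $\sum_{I_{k_j}}w_n^2\to0$. Since $\chi_j$ is 1-Lipschitz, (3.10) yields $\sum_{I_{k_j}}\chi_j(\nu_{1,n})^2\to0$.

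However, this is a Riemann sum for $A_j^2$ times the mean of $\phi_j^2$ over an interval of length $\nu_1\in[1,2]$. Thus
$$\sum_{I_{k_j}}\chi_j(\nu_{1,n})^2\ge A_j^2\Big(\frac12\int_0^1\phi_j^2-Mh_{k_j}^2\Big)=2-M\ell_j^2,$$
a contradiction.

**Example 3.7.** The iterates can be unbounded even though $\sigma_n=0$, $\{\rho_n\}$ has bounded variation, and
$$\tfrac12\rho_n=\tau_{n+1}-\tau_n,\qquad\tau_n\to0,\qquad|\rho_n|\le\omega_n\alpha_n,\qquad|\tau_n|\le\omega_n\sqrt{\alpha_n}.$$

Choose rapidly increasing $k_j$. On $I_{k_j}$, write $h=h_{k_j}$ and put
$$\vartheta_j=2\pi\lfloor1/h\rfloor h^2,\qquad\rho_n=4^jh^2\cos(n\vartheta_j).$$
Put $\rho_n=0$ elsewhere. On each chosen block, $\rho_n$ has sum zero, and its partial sums and variation are $O(4^jh)$. So $\tau_n=\frac12\sum_{i<n}\rho_i$ has the stated properties if $k_j$ grows fast enough.

Let $C=H=\ell^2(\mathbb C)$, regarded as a real space, and let $f=0$. Define
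$$d=(2^{-j})_{j\ge1},\qquad A=\operatorname{diag}(a_j),\qquad a_j^{-1}=\zeta_2-\frac{\mathrm i\nu_2}{2\vartheta_j},$$
and take $F_1\equiv-d/\nu_1$ and $F_2x=Ax+d/\nu_2$. Since $\operatorname{Re}a_j=\zeta_2|a_j|^2$, the mapping $F_2$ is $\zeta_2$-ism. Also, $\Gamma_\nu=\{0\}$.

The $j$th coordinate $y_n$ of $x_n$ satisfies
$$y_{n+1}=m_ny_n+(\tfrac12-\alpha_n)2^{-j}\rho_n,\qquad m_n=1-\alpha_n-(\tfrac12-\alpha_n)\nu_2a_j.$$
On $I_{k_j}$, we have $|m_n|=1+O(h^2)$ and $\arg m_n=-\vartheta_j+O(h^3)$. With $n'=\max I_{k_j}$, it follows that
$$\prod_{n<s\le n'}m_s=w_ne^{-\mathrm i(n'-n)\vartheta_j}(1+O(h)),\qquad w_n\asymp1.$$
Multiply the contribution of this block's forcing terms to $y_{n'+1}$ by $e^{\mathrm in'\vartheta_j}$. For large $j$, its real part is
$$2^jh^2\sum_{I_{k_j}}(\tfrac12-\alpha_n)w_n\big(\cos^2(n\vartheta_j)+O(h)\big)\ge c2^j.$$
The contribution of the initial value is at most $M\|x_{n_{k_j}}\|$. Hence $\{x_n\}$ is unbounded.

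Thus the tolerances $\alpha_n$ and $\sqrt{\alpha_n}$ in Theorem 3.3 cannot be enlarged by a factor tending to infinity. The example also shows that the criterion of Theorem 3.5 does not extend to affine data in infinite dimension.

*Remark* 3.8. Our results compare with the earlier ones as follows.

(a) For constant $\nu\in\Pi$, Theorem 3.2 gives the convergence assertion of [5, Theorem 3.1] without its bounded variation assumptions. Removing such assumptions is familiar when the mappings have common fixed points; see [1]. The new point is the exact condition when $\Gamma_{\nu^n}$ moves.

(b) The square-root tolerance does not come from a better bound on the operator error used in [4, 10, 16]. In (3.8), a scale error $\sigma$ changes the value of $G_\nu$ by at least $\nu_1|\sigma|$ everywhere. Moreover, for $\Phi(v)=(v-\nu_1)^2$, the perturbed mapping has no fixed point, so there is no target for a relocation as in [2].

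(c) Block conditions come from stochastic approximation [9], where their necessity for additive errors is known [15]. The ratio error in Step 5 is of that additive type. The scale error enters quadratically in the worst case and needs no rate for polyhedral data.

(d) We do not obtain an exact criterion for general data when $\{\beta_n\}$ is prescribed and $\rho_n$ changes sign infinitely often. In that case, Theorem 3.3 gives a sufficient condition, and Example 3.7 shows that its orders are sharp for power-law $\alpha_n$ and $\beta_n\equiv1/2$.
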